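# A SHARP LOWER BOUND FOR DISTRIBUTION-FREE RANK SCREENING OF JOINT EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the maximum adjusted chi-squared (MAC) test of Jiang et al. (2022) can be replaced by a distribution-free multivariate rank test of comparable power. A rank test orders the pooled sample without using the class labels, and then uses only the ordered labels. Tests based on optimal transport ranks, matchings and Hamiltonian paths have this form. For i.i.d. observations from two equally likely classes, we prove a lower bound for all such tests, and construct a rank test that matches it. Suppose that the label has fixed correlation $a\in(0,1)$ with the parity of an unknown subset of $d$ independent, nearly binary variables. Then $O(d^2)$ observations suffice for the MAC test, whereas the best rank test needs $\exp\{(1+o(1))\sqrt{2d\log 2\,\log(1/a)}\}$. In fixed dimension, for bounded densities on the cube, the sample size exponent for detecting a Fourier coefficient of size $\varepsilon$ at a frequency of at most $1/\varepsilon$ is $\sqrt{2d}+O(1)$ for rank tests, while a scan attains exponent two. For the Kolmogorov–Smirnov distance over balls, we determine the exponent up to a factor that tends to two as $d$ grows.

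**Key words and phrases:** Binary classification, distribution-free test, minimax lower bound, multivariate ranks, two-sample distribution comparison, variable screening.

## 1. Introduction

A screening procedure for binary classification examines a very large number of variables, or groups of variables. For each group, it tests

$$H_0:F=G\quad\text{versus}\quad H_1:F\ne G,\tag{1.1}$$

where $F$ and $G$ are the distributions on $R^d$ of the group in the two classes. Jiang et al. (2022) proposed the MAC statistics for this purpose, with the aim of finding high-frequency differences and joint effects that have no marginal trace. They simulate a null quantile once and apply it to all variables or pairs. They leave higher-order screening, based on their statistic $\mathrm{MAC}_3$, for future work.

A single simulated threshold is guaranteed to be exact when the null law of the statistic does not depend on the common distribution. The MAC statistics use Euclidean balls and carry no such guarantee. It is therefore natural to look for a rank test with the same power.

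For $d=1$, ordinary ranks give a distribution-free statistic. For $d>1$, exactly distribution-free tests have been built from statistically equivalent blocks (Anderson (1966)), matchings (Rosenbaum (2005)), Hamiltonian paths (Biswas, Mukhopadhyay and Ghosh (2014)) and optimal transport (Hallin et al. (2021); Deb and Sen (2023)).

The closest results on power concern particular constructions. Bhattacharya (2019) showed that the matching test has zero Pitman efficiency. Deb, Bhattacharya and Sen (2021) showed that optimal transport ranks can avoid any loss of Pitman efficiency over broad families. Ghosh et al. (2026) found that these ranks can lose power in high dimensions, depending on the reference distribution. These results leave open what a better ranking could achieve.

We bound the power of all rankings and all statistics of the ranked labels at once. On the joint effects of Section 3, the cost of ranks is superpolynomial relative to $\mathrm{MAC}_3$, and we find the exact constant in its exponent. In fixed dimension, the cost for high-frequency alternatives is a power that grows like $\sqrt d$.

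The test that attains our bound uses vanishing sums of observations, an idea due in learning theory to Blum, Kalai and Wasserman (2003). The lower bound uses random deletion, in the spirit of the counting arguments of Karger (1993) and Khanna, Putterman and Sudan (2024). Its main ingredient, Lemma S.1, bounds entropy by total influence for densities with bounded marginals. Such densities are analogous to the blockwise-dense sources of Göös et al. (2016). Keevash et al. (2024) proved related influence inequalities for Boolean functions, up to constant factors. Here we need, and obtain, the leading constant one.

Section 2 gives the general bounds and their consequences in fixed dimension. Section 3 treats joint effects, and Section 4 discusses the scope of the results. The proofs are in the Supplementary Material that follows.

## 2. Two-Sample Distribution Comparison

We begin with notation. Let $(X_i,Y_i)$, $i=1,\dots,N$, be i.i.d. The label $Y$ is uniform on $\{-1,1\}$, and $X$ has law $F$ given $Y=1$ and law $G$ given $Y=-1$. The class sizes are $n$ and $m$. Logarithms are natural.

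A *rank test* computes a permutation $\sigma$ from $X_1,\dots,X_N$, and then decides using only $(Y_{\sigma(1)},\dots,Y_{\sigma(N)})$. The two steps may share randomness that is independent of the data. We impose no restriction on invariance or computing time. For optimal transport ranks, $X_{\sigma(i)}$ is the observation assigned to the $i$th reference point. Under $H_0$, the ranked labels are uniform on $\{-1,1\}^N$, so every rank test is distribution-free.

Fix $0<\alpha<\beta<1$. For a class $\mathcal A$ of pairs $(F,G)$, let $N^*(\mathcal A)$ be the least $N$ for which some rank test of size at most $\alpha$ has power at least $\beta$ throughout $\mathcal A$. A rank test may ignore observations, so such a test also exists for every larger $N$.

### 2.1. Lower bound

Let $\nu$ be a probability measure on $R^d$. Let $\theta_1,\dots,\theta_M$ take values in $[-1,1]$, have mean zero, and be pairwise orthogonal in $L^2(\nu)$. For $0<a<1$, consider

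$$dF_h=(1+a\theta_h)\,d\nu,\qquad dG_h=(1-a\theta_h)\,d\nu,\qquad h=1,\dots,M.\tag{2.1}$$

**Theorem 1.** *For every $c>0$, there is an $N_0$, depending only on $c$, with the following property. If $N\ge N_0$ and*

$$2\log(1/a)\,\log\big(M/N^{8+4c}\big)\ \ge\ (1+2c)^2\log^2N,\tag{2.2}$$

*then the power of any rank test, averaged over the alternatives (2.1), exceeds its size by at most $N^{-c/2}$.*

In contrast, the scan $\max_h\sum_iY_i\theta_h(X_i)$ needs only $O(a^{-2}\log M)$ observations, by Hoeffding's inequality.

**Remark 1.** For fixed class sizes $n=m$, with the pooled sample presented in random order, the bound becomes $\sqrt{2N}\,N^{-c/2}$. To see this, multiply the test by the indicator of $\{\sum_iY_i=0\}$, an event of probability at least $1/\sqrt{2N}$.

### 2.2. A matching rank test

Let $\Gamma$ be a finite abelian group, and let $\phi$ map $R^d$ to $\Gamma$. The map may be randomized, independently for each observation.

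**Theorem 2.** *Let $j\ge2$ be even, with $\binom Nj\ge N|\Gamma|$, and let $0<a\le1\le\Lambda$. There is a rank test of size at most $1/N$ whose power is at least*

$$1-\frac{C\,j^5\Lambda^2\log N}{Na^{2j+1}}$$

*whenever $\max_gP\{\phi(X)=g\}\le\Lambda/|\Gamma|$ and $|E\{Y\chi(\phi(X))\}|\ge a$ for some character $\chi$ of $\Gamma$. Here, $C$ is an absolute constant.*

The ranking forms blocks of $j$ observations whose two halves have the same sum in $\Gamma$. The test multiplies the labels within each block.

**Remark 2.** Theorem 2 requires roughly $j\ge\log|\Gamma|/\log N$ and $Na^{2j}\ge1$. With $M=|\Gamma|$, both theorems thus point to the boundary $\log^2N=2\log(1/a)\log M$.

### 2.3. Fixed dimension

Consider pairs $(F,G)$ with densities bounded by two on $[0,1]^d$. We define two classes of such pairs.

- $\mathcal H_d(\varepsilon)$ contains those with $|\int e^{2\pi\mathrm ik\cdot x}\,d(F-G)|\ge\varepsilon$ for some $k\in Z^d$ with $\|k\|_\infty\le1/\varepsilon$.
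- $\mathcal K_d(\varepsilon)$ contains those with $|F(A)-G(A)|\ge\varepsilon$ for some Euclidean ball $A$.

A scan over frequencies detects the first class with $O(\varepsilon^{-2}\log(1/\varepsilon))$ observations. A scan over balls detects the second with $O(\varepsilon^{-2})$ observations, because balls form a Vapnik–Chervonenkis class.

**Theorem 3.** *Fix $d\ge2$. As $\varepsilon\to0$, the following hold:*

(I). $\displaystyle \sqrt{2d+64}-8-o(1)\le\frac{\log N^*(\mathcal H_d(\varepsilon))}{\log(1/\varepsilon)}\le\sqrt{2d}+7+o(1)$.

(II). $\displaystyle \sqrt{d/2+16}-4-o(1)\le\frac{\log N^*(\mathcal K_d(\varepsilon))}{\log(1/\varepsilon)}\le\sqrt{2d}+9+o(1)$.

*The lower bounds hold even if $(F+G)/2$ is known to be uniform.*

Hence no fixed power of the sample size needed by the scan suffices for rank tests in all dimensions.

## 3. Variable Screening

We now compare rank tests with $\mathrm{MAC}_3$, whose definition we recall. Take a nonempty proper subset $s$ of $\{1,\dots,d\}$, and observations $x$ and $y$ from opposite classes. The set $\{z:\|z_s-x_s\|\le\|y_s-x_s\|\}$ and its counterpart for $s^c$ divide $R^d$ into four cells. Compute Pearson's statistic for the table of classes against cells. Then $\mathrm{MAC}_3$ is the maximum over $s$, $x$ and $y$. We use the threshold from Theorem 1 of Jiang et al. (2022), and reject when

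$$\mathrm{MAC}_3>8\log(2^{d+1}nm)+3.\tag{3.1}$$

### 3.1. Joint effects of unknown order

Under $\nu$, let the $d$ coordinates be independent and uniform on $[0,1/(7d)]\cup[1,1+1/(7d)]$. For a nonempty proper subset $s$, put

$$\theta_s(x)=\prod_{l\in s}(-1)^{\lfloor x_l\rfloor}.$$

Let $\mathcal J_d(a)$ be the resulting class (2.1), so that $M=2^d-2$. These distributions are absolutely continuous. The variables in $s$ have a joint effect of strength $a$, and any set of variables that does not contain $s$ is independent of the label.

**Theorem 4.** *Fix $0<a<1$, and let $d\to\infty$.*

(I). *If $N\ge12d^2/a^2$, the size of the test (3.1) tends to zero, and its power tends to one uniformly over $\mathcal J_d(a)$.*

(II). *For rank tests,*

$$\log N^*(\mathcal J_d(a))=(1+o(1))\sqrt{2d\,\log2\,\log(1/a)}.$$

### 3.2. Combining several rankings

One may also rank the data in many ways and apply a Bonferroni correction. An example is to rank by the distance from each of several centers, as in Heller and Heller (2016). Polynomially many rankings do not close the gap.

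**Corollary 1.** *Fix $0<a<1$, $b>2$ and $A>0$, and let $N=\lceil d^b\rceil$. Suppose that the group of $d$ variables is selected when at least one of at most $N^A$ rank tests rejects, and that their sizes sum to at most $\alpha$. As $d\to\infty$, the selection probability, averaged over $\mathcal J_d(a)$, is at most $\alpha+o(1)$. For the rule (3.1), it tends to one.*

## 4. Discussion

We have shown that no rank test retains the power of $\mathrm{MAC}_3$ against joint effects of unknown order, even with polynomially more data. For the class $\mathcal J_d(a)$, the upper and lower bounds on $\log N^*$ agree to leading order.

The results concern rank tests as defined in Section 2. They do not restrict permutation calibration of a statistic that keeps the geometry of the sample, or conservative thresholds such as (3.1). Both remain available for higher-order MAC screening.

Theorem 3 compares rank tests with full scans, rather than with the sample-centered scan $\mathrm{MAC}_3$. Its lower bounds exceed two only for $d\ge19$ and $d\ge41$, respectively. The leading constant in part (II) lies between $1/\sqrt2$ and $\sqrt2$, and we have not determined it.

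## Supplementary Material

### S1. Two lemmas

Let $S\subseteq\{1,\dots,N\}$, and let $q$ be a probability density with respect to $\nu^S$. Write $q_t$ for its marginal on $t\subseteq S$, and $q_{-i}$ for $q_{S\setminus\{i\}}$. We call $q$ *$D$-spread* if $q_t\le D^{|t|}$ almost everywhere, for every $t$. Define

$$K(q)=\int q\log q\,d\nu^S,\qquad I(q)=\frac12\sum_{i\in S}\iint|q(w)-q(w_i',w_{-i})|\,d\nu(w_i')\,d\nu^S(w).$$

We write $H$ for Shannon entropy. We use Gibbs' inequality in the form $H(\xi)\le E\log\{1/\omega(\xi)\}+\log\sum_z\omega(z)$, for positive weights $\omega$.

**Lemma S.1.** *If $q$ is $D$-spread with $D>1$, then*

$$K(q)\le\big(\log D+3\sqrt{\log D}\big)I(q)+2N/D.$$

*Proof.* Write $I=I(q)$. The Metropolis update at coordinate $i$ proposes an independent $w_i'\sim\nu$, and accepts it with probability $\min\{1,q(w_i',w_{-i})/q(w)\}$. It preserves $q$. Its rejection probability under $q$ is $\iint\{q(w)-q(w_i',w_{-i})\}_+$, which by symmetry is the $i$th term of $I$.

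A sweep updates every coordinate once, in a fixed order. Start from $W^0\sim q$, and let $W^r$ be the state after $r$ sweeps. Let $T(k,l)$ be the set of coordinates at which all proposals in sweeps $k+1,\dots,l$ are rejected. Put $b(r)=E|T(0,r)|$, so that $b(1)=I$.

Let $L=\lceil\sqrt{\log D}\rceil$. By telescoping, some $r\in\{1,2,4,\dots,2^{L-1}\}$ satisfies $b(r)-b(2r)\le I/L$. Fix this $r$, and put $T=T(0,r)$ and $T'=T(r,2r)$. Since $T\cap T'=T(0,2r)$, stationarity gives $E|T\triangle T'|\le2I/L$. The sets $T$ and $T'$ are independent given $W^r$. Gibbs' inequality with weights $D^{-|t|}$ therefore gives

$$H(T\mid W^r)=H(T\mid W^r,T')\le H(T\triangle T')\le\frac{2I}L\log D+\frac ND.\tag{S.1}$$

Let $J_i$ be the last of the sweeps $1,\dots,r$ in which the proposal at $i$ is accepted, with $J_i=0$ for $i\in T$. The expected number of coordinates with $J_i\ne r$ is $I$. Hence the expected number with $0<J_i<r$ is $I-b(r)$. Giving each of the latter a weight factor $1/(rD)$, we obtain

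$$H(J\mid T)\le\{I-b(r)\}\log(rD)+N/D.\tag{S.2}$$

Fix a value $j$ of $J$, and let $t=\{i:j_i=0\}$. On $\{J=j\}$, the state $W^r$ equals the vector formed by $W^0_t$ and, for each $i\notin t$, the proposal at $i$ in sweep $j_i$. Unconditionally, that vector has density $q_t(w_t)\le D^{|t|}$. Thus

$$q(w)\,P(J=j\mid W^r=w)\le D^{|t|}.$$

Taking logarithms and expectations, and using (S.1) and (S.2),

$$K(q)\le b(r)\log D+H(J\mid W^r)\le I\log(rD)+\frac{2I}L\log D+\frac{2N}D.$$

Finally, $\log r\le\sqrt{\log D}\le L$. ∎

For a random vector $Z$ in $\{-1,1\}^S$, let $\mathcal D(Z)=|S|\log2-H(Z)$. This is its Kullback–Leibler divergence from the uniform law. The next lemma is known (Samorodnitsky (2016); Polyanskiy and Wu (2017)). We include its short proof.

**Lemma S.2.** *Let $\tilde Z$ be obtained from $Z\in\{-1,1\}^N$ by flipping each coordinate independently with probability $(1-a)/2$. Let $S$ contain each index independently with probability $a^2$. Then $\mathcal D(\tilde Z)\le E_S\mathcal D(Z_S)$.*

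*Proof.* A sign with mean $x$ has divergence $k(x)=\sum_{l\ge1}x^{2l}/\{2l(2l-1)\}$, so $k(ax)\le a^2k(x)$. Let $V$ be a vector of signs such that $(V,Z_i)$ is independent of the $i$th flip. Conditioning on $V$ gives

$$\mathcal D(V,\tilde Z_i)\le a^2\mathcal D(V,Z_i)+(1-a^2)\mathcal D(V).$$

Apply this for $i=1,\dots,N$ in turn. ∎

### S2. Proof of Theorem 1

Condition on the auxiliary randomness of the test. Under every alternative (2.1), the $X_i$ are i.i.d. from $\nu$. Hence the law of $W=(X_{\sigma(1)},\dots,X_{\sigma(N)})$ does not depend on $h$. A union bound over the values of $(\sigma(i))_{i\in t}$ gives $P(W_t\in A)\le N^{|t|}\nu^t(A)$. Thus $W$ has an $N$-spread density $q^*$, and $K(q^*)\le N\log N$.

For a density $q$, let $P_h(q)$ be the law of signs that are independent given $W\sim q$, with means $\theta_h(W_i)$. The law $P_h(1)$ is uniform, so the data processing inequality gives

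$$\mathcal D(P_h(q))\le K(q).\tag{S.3}$$

Under alternative $h$, the ranked labels have the law of $\tilde Z$ in Lemma S.2, with $Z\sim P_h(q^*)$.

Put $\zeta=N^{-c}$ and $B=eM/N^{8+4c}$. By (2.2), $B>e$. All asymptotic terms below depend only on $N$ and $c$.

*Step 1: an averaging operation that barely changes the labels.* Given $q$ and $i\in S$, let $g$ be the conditional density of $W_i$ given $W_{-i}$. Put $\Omega=\{g>B\}$ and $\delta=\int_\Omega g\,d\nu$, so that $\nu(\Omega)\le\delta/B$. Define $\bar g=g$ on $\Omega$. Off $\Omega$, let $\bar g$ be the average of $g$ there, which is $(1-\delta)/\{1-\nu(\Omega)\}\le1$. Set

$$A_iq=q_{-i}\,\bar g,\qquad\delta_i=E\delta,\qquad v_i=\|q-A_iq\|_1.$$

We need five properties.

(a) $K(A_iq)\le K(q)-v_i^2/2$. Indeed, $\int g\log\bar g=\int\bar g\log\bar g$, so the decrease in $K$ is the divergence of $q$ from $A_iq$. Pinsker's inequality then applies.

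(b) $I(q)\le\sum_i(\delta_i+v_i)$. The function $\bar g$ is a constant plus a nonnegative function of integral at most $\delta$. Hence $\frac12\iint|g(x)-g(x')|\le\|g-\bar g\|_1+\delta$.

(c) $K(q)-K(q_{-i})\ge(\log B-1)\delta_i$. The left side equals $E\int(g\log g-g+1)\,d\nu$. The integrand is nonnegative, and is at least $g(\log B-1)$ on $\Omega$.

(d) The total variation distance between $P_h(q)$ and $P_h(A_iq)$, averaged over $h$, is at most $\frac12\sqrt{B/M}$. For each $h$, it is at most $\frac12E|\int\theta_h(g-\bar g)\,d\nu|$. The claim follows from the Cauchy–Schwarz inequality and Bessel's inequality,

$$\sum_h\Big\{\int\theta_h(g-\bar g)\,d\nu\Big\}^2\le\|g-\bar g\|_2^2\le\int_{\Omega^c}g^2\,d\nu\le B.$$

(e) $A_iq\le q+q_{-i}$, and marginals that omit $i$ are unchanged.

Now define the convex combination $Aq=q+N^{-1}\sum_{i\in S}(A_iq-q)$. Property (d) holds for $A$ as well. By (a) and convexity,

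$$K(Aq)\le K(q)-\frac{(\sum_iv_i)^2}{2N^2}.\tag{S.4}$$

If $q$ is $D$-spread, then (e) gives $(Aq)_t\le D^{|t|}+|t|D^{|t|-1}/N$. Thus $Aq$ is $(D+1/N)$-spread.

*Step 2: averaging and deletion.* Call $q$ *settled* if $K(q)\le\zeta$ or $\sum_iv_i\le K(q)/\log^2N$.

Give the indices independent standard exponential lifetimes. Start from $q^*$, and apply $A$ until the density is settled. Whenever an index dies, integrate it out, and again apply $A$ until the density is settled.

By (S.4), each application of $A$ increases $1/K$ by at least $1/(2N^2\log^4N)$. Deletion never decreases $1/K$, and $A$ is applied only when $1/K<N^c$. Hence, along every path, $A$ is applied at most $3N^{2+c}\log^4N$ times in total. Every density that occurs is therefore $D$-spread, with

$$D=4N^{1+c}\log^4N.$$

*Step 3: decay of $K$.* Let $q$ be a settled density in this process, with $K(q)>\zeta$. Lemma S.1 and (b) give

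$$K(q)\le(1+c+o(1))\log N\Big\{\sum_i\delta_i+\frac{K(q)}{\log^2N}\Big\}+\frac{\zeta}{2\log^4N}.$$

For large $N$, this implies $K(q)\le(1+2c)\log N\sum_i\delta_i$. By (c), every settled density in the process satisfies

$$\sum_{i\in S}\{K(q)-K(q_{-i})\}\ge\kappa\{K(q)-\zeta\},\qquad\kappa=\frac{\log B-1}{(1+2c)\log N}.\tag{S.5}$$

This is trivially true when $K(q)\le\zeta$.

Let $q^{(u)}$ be the settled density at time $u$. It is a function of the ordered list of dead indices, which is a finite Markov chain. Each living index dies at rate one, and averaging does not increase $K$. Thus (S.5) yields

$$\frac d{du}EK(q^{(u)})\le-\kappa\{EK(q^{(u)})-\zeta\}.$$

Take $u=2\log(1/a)$. The surviving set $S$ then contains each index independently with probability $a^2$. By (2.2), $\kappa u\ge(1+2c)\log N$. Hence

$$EK(q^{(u)})\le\zeta+e^{-\kappa u}N\log N\le(1+o(1))N^{-c}.\tag{S.6}$$

*Step 4: return to the labels.* Deleting an index commutes with $P_h$ and contracts total variation. By (d), along every path, the distance between $P_h(q^*_S)$ and $P_h(q^{(u)})$, averaged over $h$, is at most

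$$\tfrac32N^{2+c}\log^4N\,\sqrt{B/M}=O(N^{-2-c}\log^4N).$$

By Fano's inequality, two laws on $\{-1,1\}^S$ at distance $\tau$ have entropies that differ by at most $\tau N\log2+h_2(\tau)$, where $h_2$ is the binary entropy. This bound is concave in $\tau$, so its average here is $o(N^{-c})$.

Combining this with Lemma S.2, (S.3) and (S.6), the divergence of the ranked labels from the uniform law, averaged over $h$, is at most $2N^{-c}$ for large $N$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $N^{-c/2}$. Averaging over the auxiliary randomness completes the proof. ∎

### S3. Proof of Theorem 2

Put

$$\mu=\frac{aN}{2j^2\Lambda},\qquad p=\frac{\mu|\Gamma|}{\binom Nj}\le1.$$

Independently for each set $t$ of $j$ indices, declare $t$ active with probability $p$, and split it uniformly at random into two equal halves. Call $t$ a *relation* if it is active and the sums of $\phi(X_i)$ over its halves agree. A relation is *isolated* if it meets no other relation.

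The ranking lists the isolated relations first, as consecutive blocks of length $j$, followed by the other indices. Divide the whole ranked sequence into blocks of length $j$. Let $Q_k$ be the sum of the label products of the first $k$ blocks. Reject if $Q_k>2\sqrt{k\log N}$ for some $k\le N/j$. Under $H_0$, the products are independent uniform signs, so Hoeffding's inequality bounds the size by $1/N$.

For the power, put $Y_t=\prod_{i\in t}Y_i$, and let $U$ be the sum of $Y_t$ over the isolated relations. A given set is a relation with probability at most $p\Lambda/|\Gamma|$. Two distinct sets are both relations with probability at most $(p\Lambda/|\Gamma|)^2$, because the second contains an index outside the first.

*Mean.* Fix $t$, and condition on the values $\omega$ of $\phi(X_l)$ for $l\notin t$. For $i\in t$, let $\iota(g)$ be the conditional probability, given $\phi(X_i)=g$, that no relation meets $t$ exactly in $\{i\}$. By symmetry, the function $\iota$ is the same for all $i\in t$. For different $i$, these events involve independent activations and splittings.

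Let $E_t$ be the event that $t$ is a relation and that no relation meets it in exactly one index. Write $\phi=\phi(X)$ for a new observation $(X,Y)$. Expanding the equality of the two half-sums in characters gives

$$E(Y_t1_{E_t}\mid\omega)=\frac p{|\Gamma|}\sum_\chi\big|E\{Y\iota(\phi)\chi(\phi)\mid\omega\}\big|^j\ge\frac p{|\Gamma|}\big[a-E\{1-\iota(\phi)\mid\omega\}\big]_+^j.$$

A union bound gives

$$E\{1-\iota(\phi)\}\le\binom{N-1}{j-1}\frac{p\Lambda}{|\Gamma|}=\frac{j\Lambda\mu}N=\frac a{2j}.$$

By Jensen's inequality, $\sum_tE(Y_t1_{E_t})\ge\mu a^j\{1-1/(2j)\}^j\ge\mu a^j/2$.

If $E_t$ holds and $t$ is not isolated, then $t$ shares at least two indices with another relation. The expected number of such ordered pairs is at most

$$\binom Nj\binom j2\binom{N-2}{j-2}\Big(\frac{p\Lambda}{|\Gamma|}\Big)^2\le\frac{j^4\Lambda^2\mu^2}{N^2}\le1.$$

Hence $EU\ge\mu a^j/2-1$.

*Variance.* We use the Efron–Stein inequality in the following form (Boucheron, Lugosi and Massart (2013), Theorem 3.1). If $U$ is a function of independent inputs, and $U_l$ does not depend on the $l$th input, then $\operatorname{Var}U\le\sum_lE(U-U_l)^2$.

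Removing one relation from the family changes $U$ by at most $j$, because the relations that become isolated are disjoint and all meet it. For the input attached to a set $t$, remove $t$ if it is a relation. For the $i$th observation, remove all relations containing $i$, and let $d_i$ be their number. The probability bounds above give $Ed_i^2\le2j\Lambda\mu/N$. Therefore,

$$\operatorname{Var}U\le j^2\Lambda\mu+j^2\sum_iEd_i^2\le3j^3\Lambda\mu.$$

*Conclusion.* Let $V=\mu a^{2j}/(j^3\Lambda\log N)$. We may assume that $V$ exceeds a large absolute constant, since otherwise the assertion is trivial. Chebyshev's inequality gives $U>\mu a^j/4$, except with probability $O(1/V)$. The number $k$ of isolated relations has mean at most $\Lambda\mu$. Markov's inequality thus gives $2\sqrt{k\log N}\le\mu a^j/4$, except with probability $O(1/V)$. On both events, $Q_k=U$ exceeds its threshold. ∎

### S4. Proof of Theorem 3

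Constants in this section may depend on $d$.

*Lower bounds.* Let $\nu$ be uniform, and use $\theta_k(x)=\cos(2\pi k\cdot x)$ for $k\in\{1,\dots,R\}^d$. Then $M=R^d$. Let $N=\lfloor\varepsilon^{-\gamma}\rfloor$, with $\gamma>0$.

For (I), take $a=\varepsilon$ and $R=\lfloor1/\varepsilon\rfloor$. The pairs (2.1) belong to $\mathcal H_d(\varepsilon)$. If $\gamma^2+16\gamma<2d$, then (2.2) holds for a small fixed $c$ and all small $\varepsilon$. Theorem 1 gives the bound.

For (II), take $a=\sqrt\varepsilon$ and $R=\lfloor1/(5d\sqrt\varepsilon)\rfloor$. The zeros of $\theta_k$ cut the cube into at most $3dR$ slabs, and $\int|\theta_k|=2/\pi$. On one slab, $F$ and $G$ thus differ by at least $4a/(3\pi dR)$. On some half-space, they differ by at least half of this, which exceeds $\varepsilon$. Half-spaces are limits of balls, so the pairs belong to $\mathcal K_d(\varepsilon)$. If $\gamma^2+8\gamma<d/2$, then (2.2) again holds for a small fixed $c$ and all small $\varepsilon$.

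*Upper bounds.* Let $j$ be the even integer with $\sqrt{d/2}+1\le j<\sqrt{d/2}+3$, and let $N=\lceil\varepsilon^{-\gamma}\rceil$.

For (I), put $R=\lfloor1/\varepsilon\rfloor$, $Q=4R$ and $\Gamma=Z_Q^d$. Let

$$\Phi(u)=\sum_{|l|<2R}\Big(1-\frac{|l|}{2R}\Big)e^{2\pi\mathrm ilu}\ge0$$

be the Fejér kernel. Given $X=x$, draw $\phi=g$ with probability $Q^{-d}\prod_l\Phi(x_l-g_l/Q)$. These probabilities sum to one. For $\|k\|_\infty\le R$, summing over $g$ gives

$$E(e^{2\pi\mathrm ik\cdot\phi/Q}\mid X=x)=e^{2\pi\mathrm ik\cdot x}\prod_l\Big(1-\frac{|k_l|}{2R}\Big).$$

We may therefore take $a=2^{-d-1}\varepsilon$ and $\Lambda=2$ in Theorem 2. If $\gamma>2j+1$, then $\gamma(j-1)>d$. Hence $\binom Nj\ge N|\Gamma|$ for small $\varepsilon$, and the power tends to one. Finally, $2j+1<\sqrt{2d}+7$.

For (II), put $\ell(x)=(x,\|x\|^2/d)\in[0,1]^{d+1}$. Every ball has the form $\{u\cdot\ell(x)\le v\}$, with $\|u\|=1$. For a ball that separates $F$ and $G$, we have $|v|\le\sqrt{d+1}$.

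The density of $u\cdot\ell(X)$ is bounded uniformly in $u$. Indeed, if $|u_{d+1}|$ is small, one partial derivative is bounded away from zero on the cube. Otherwise, $u\cdot\ell(X)$ is an affine function of $\|X-z\|^2$, with $z$ bounded and slope bounded away from zero. This squared distance has a bounded density because $d\ge2$.

Let $Q=\lceil C_d/\varepsilon\rceil$ for a large constant $C_d$, and let $\phi(x)=\lfloor Q\ell(x)\rfloor$. Almost surely, $\phi$ lies in $\{0,\dots,Q-1\}^{d+1}$, which we identify with $\Gamma=Z_Q^{d+1}$. Each value has probability at most $2Q^{-d}$, so we may take $\Lambda=2Q$.

Let $\rho$ be the trapezoidal function that equals one on $[-\sqrt{d+1},v]$ and has ramps of width $1/Q$. Then $\rho(u\cdot\phi/Q)$ differs from the indicator of the ball with probability $O(1/Q)$. Hence $|E\{Y\rho(u\cdot\phi/Q)\}|\ge\varepsilon/4$.

The Fourier transform of $\rho$ at $\xi$ is $O(\min\{1,|\xi|^{-1},Q\xi^{-2}\})$, so its $L^1$ norm is $O(\log Q)$. By the geometric sum formula, every function $e^{\mathrm iz\cdot\phi}$ with $z\in R^{d+1}$ is a combination of characters of $\Gamma$ whose coefficients have absolute sum $O(\log^{d+1}Q)$. Thus some character satisfies

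$$|E\{Y\chi(\phi)\}|\ge c_d\,\varepsilon/\log^{d+2}Q=\varepsilon^{1+o(1)}.$$

If $\gamma>2j+3$, then $\gamma(j-1)>d+1$, and Theorem 2 gives power tending to one. Finally, $2j+3<\sqrt{2d}+9$. ∎

### S5. Proofs of Theorem 4 and Corollary 1

*Size in (I).* Condition on $X_1,\dots,X_N$. There are at most $2^dN^2$ candidate partitions. For one of them, let $r_l$ be the number of observations in cell $l$, and let $S_l$ be the sum of their labels. Let $\bar Y$ be the mean label. Omitting empty cells, Pearson's statistic equals

$$\frac{\sum_lS_l^2/r_l-N\bar Y^2}{1-\bar Y^2}.$$

Under $H_0$, the $S_l$ are independent sums of uniform signs, so $E\exp\{S_l^2/(4r_l)\}\le\sqrt2$. Hence $P(\sum_lS_l^2/r_l>u)\le4e^{-u/4}$. By a union bound, with probability tending to one,

$$\mathrm{MAC}_3\le6\log(2^dN^2)/(1-\bar Y^2).$$

Since $\bar Y\to0$ in probability, the threshold in (3.1) is $(8+o_P(1))\log(2^dN^2)$. Thus the size tends to zero.

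*Power in (I).* Let $s$ be the true subset, $k=|s|$ and $r=\lfloor(k-1)/2\rfloor$. Condition on the labels and on the first observation $x$ from $F$.

On the support of $\nu$, the quantity $\|z_s-x_s\|^2$ is within $3/7$ of the Hamming distance between $\lfloor z_s\rfloor$ and $\lfloor x_s\rfloor$. Hence $A=\{z:\|z_s-x_s\|^2\le r+1/2\}$ is a Hamming ball of radius $r$ there. It follows that

$$|F(A)-G(A)|=\frac{2a}{2^k}\Big|\sum_{l=0}^r(-1)^l\binom kl\Big|=\frac a{2^{k-1}}\binom{k-1}r\ge\frac a{\sqrt{2d}}.$$

The empirical measures $F_n$ and $G_m$ satisfy the same bound up to $O_P(N^{-1/2})$, uniformly in $s$.

If $G_m(A)>F_n(A)$, shrink $A$ to the farthest observation from $G$ that it contains. If $F_n(A)>G_m(A)$, enlarge $A$ to the nearest observation from $G$ outside it. Almost surely, this reduces the discrepancy by at most $1/m$. The resulting set $A'$ is one of the balls used by $\mathrm{MAC}_3$. Merging cells cannot increase Pearson's statistic, so

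$$\mathrm{MAC}_3\ge\frac{4nm}N\{F_n(A')-G_m(A')\}^2\ge(1-o_P(1))\frac{Na^2}{2d}.$$

The threshold is at most $8d\log2+16\log N$. We have $Na^2/(2d)\ge6d$, $8\log2<6$ and $\log N=o(N/d)$. This proves (I).

*Part (II).* Put $\lambda=\sqrt{2d\log2\log(1/a)}$, and fix $0<\eta<1$.

For $N=\lfloor e^{(1-\eta)\lambda}\rfloor$, the left side of (2.2) is $(1-o(1))\lambda^2$. Choose $c>0$ with $(1+2c)(1-\eta)<1$. Theorem 1 then gives $N^*(\mathcal J_d(a))>N$ for large $d$.

For $N=\lceil e^{(1+\eta)\lambda}\rceil$, apply Theorem 2 with $\Gamma=Z_2^d$, $\phi(x)=\lfloor x\rfloor$, $\Lambda=1$ and an even $j=d\log2/\lambda+O(1)$. Then

$$\log\binom Nj\ge j\log(N/j)=(1+\eta-o(1))\,d\log2,$$

so $\binom Nj\ge N2^d$ for large $d$. Moreover, $Na^{2j+1}=e^{\eta\lambda+O(1)}$, while $j^5\log N$ is polynomial in $d$. Thus the power tends to one. Since $\eta$ is arbitrary, (II) follows. ∎

*Corollary 1.* Take $c=2A+2$. Condition (2.2) holds for large $d$, because $\log M\sim d\log2$ and $\log N=O(\log d)$. The average power of each test thus exceeds its size by at most $N^{-A-1}$. A union bound gives an average selection probability of at most $\alpha+1/N$. The last assertion follows from Theorem 4(I). ∎
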